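\documentclass[onecolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tril}{tril}

\begin{document}

\begin{frontmatter}

\title{Global Optimality of End-to-End Wasserstein Metric Learning in Distributionally Robust Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
End-to-end distributionally robust control (DRC) tunes the metric of a Wasserstein ambiguity set by descending a closed-loop cost. This bilevel program is nonconvex, and its existing convergence theory stops at stationary points. We prove global optimality for finite-horizon linear output feedback with a quadratic inner cost and an order-two ball over the initial state, the disturbances and the sensor noise. The input matrix must have full column rank, the sample second-moment matrix must be nonsingular, and safety constraints enter only at the outer level. We show that, at every radius, every causal linear controller is the robust optimum for a metric that keeps the finite-sample guarantee. For convex outer problems, every stationary metric whose controller lies in a given compact set is globally optimal once the upper bound on the ambiguity set is loose enough. For a smooth, gradient-dominated, unconstrained outer cost with a compact initial sublevel set, projected gradient descent on the metric with small steps converges linearly to the best causal linear controller. The main tool is a lifting theorem: any infinitesimal change of the controller can be produced by enlarging the ambiguity set at a bounded relative rate. Without sensor noise, the results hold under an explicit rank condition on the controllers. For convex inner costs under growth conditions, with actuator noise added to the ball, we prove an approximate counterpart. In contrast, the piecewise affine formulation of Wu, Ning and Shi is NP-hard, even with one input and horizon two.
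\end{abstract}

\end{frontmatter}

\section{Introduction}

Wasserstein distributionally robust control (DRC) designs a policy against all disturbance laws near an empirical distribution. A suitable radius turns the worst-case cost into a finite-sample certificate \cite{MEK,KMNS}. For a fixed metric, the linear-quadratic case is well developed, including output feedback and temporally correlated noise \cite{Taskesen,Brouillon,Nylof}. However, radii large enough to be certified often give conservative controllers.

One response is to let the task shape the ambiguity set. This has been done by selecting the transport cost from data \cite{Blanchet}, by calibrating the set on the loss \cite{Schuurmans}, and by differentiating through the robust program \cite{Wang,Ohnemus}. Wu, Ning and Shi \cite{WNS} brought the last approach to control. They learn a Mahalanobis metric $\|\Lambda\,\cdot\|$ from the closed-loop cost over a region of initial states, and they keep the statistical guarantee by multiplying the radius by $\sigma_{\max}(\Lambda)$. The convergence theorems of \cite{Wang,Ohnemus,WNS} concern stationary points of the bilevel program.

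Global results are known when the controller itself is the variable. Policy gradient solves the linear-quadratic regulator (LQR) \cite{Fazel,Bu}, which can be explained by a convex reparametrization \cite{SunFazel}. General conditions under which a parametrization preserves stationarity are given in \cite{Levin}. Inverse optimal control asks which controllers are optimal for some cost \cite{Kalman}, and sufficiently rich cost tuning lets a predictive controller overcome a wrong model \cite{GrosZanon}. These results do not cover a learner who must keep the cost and the data fixed and may change only the shape of a certified ball.

Two questions therefore remain. The first is how good the best metric is. With the radius of \cite{WNS}, every learned ball contains the isotropic one, so it is not evident that learning can remove much conservatism. The second is whether gradient methods find the best metric.

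There are three obstacles. The controller depends on the metric only implicitly. The statistical guarantee is a matrix inequality that forbids shrinking the ball, and it could block descent. Finally, many metrics give the same controller, so the iterates could drift to a degenerate metric or stall at an artificial eigenvalue bound.

This paper answers both questions for a linear-quadratic version of the problem, specified in Section~\ref{sec:problem}. We invert the map from metrics to worst-case second moments, and use the inverse to move the controller in any direction while only enlarging the ball. To the best of our knowledge, this gives the first global convergence theorem for end-to-end learning of a Wasserstein metric. Our contributions are the following.
\begin{itemize}
\item Under Assumption~\ref{ass} and with sensor noise in the ball, every causal linear controller is exactly the DRC solution for a statistically guaranteed metric, whatever the radius (Theorem~\ref{thm:univ}).
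\item In the same setting, convex outer problems have no spurious stationary points over a compact set of controllers when the upper eigenvalue bound is large (Theorem~\ref{thm:stat}). For smooth gradient-dominated outer costs with a compact initial sublevel set, projected gradient descent converges linearly to the optimum (Theorem~\ref{thm:conv}). Exact state feedback is covered on the controllers that satisfy a rank condition.
\item For convex costs and risk constraints under growth conditions, with sensor and actuator noise in the ball, we identify the closure of the attainable controllers (Theorem~\ref{thm:convex}). For the formulation of \cite{WNS} itself, we prove NP-hardness (Theorem~\ref{thm:hard}). Some change of formulation is thus needed for efficient global solution, unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\textbf{Notation: }
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\ip{\cdot}{\cdot}$ for their inner products, and $\|\cdot\|_2$ for the spectral norm. The positive definite $d\times d$ matrices form $\mathbb S^d_{++}$, and $\preceq$ is the semidefinite order. A matrix is \emph{causal} if it is block lower triangular, and $\tril$ is the orthogonal projection onto causal matrices. The Euclidean projection onto $\mathcal C$ is $\Pi_{\mathcal C}$. For a smooth map $\sK$, the differential is $\sK'(\Theta)$ and its adjoint is $\sK'(\Theta)^*$. Finally, $[x]_+=\max\{x,0\}$.

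\section{Problem Formulation}\label{sec:problem}

\subsection{System dynamics and controllers}

For $t=0,\dots,T-1$, let
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \omega=(x_0,w_0,\dots,w_{T-1}).
\]
We treat two information structures. With \emph{noisy sensing}, $y_t=Cx_t+\nu_t$ and the uncertainty is $\xi=(\omega,\nu)$. With \emph{exact sensing}, $y_t=x_t$, $\nu=0$ and $\xi=\omega$. In both cases $d$ denotes the dimension of $\xi$.

The stacked state $\mathbf x=(x_0,\dots,x_T)$ equals $L_u\mathbf u+L_w\omega$, with $L_w$ invertible. Let $\eta=(\eta_0,\dots,\eta_{T-1})=H\xi$ be the outputs that zero input would produce. The matrix $H$ has full row rank. Causal linear feedback laws correspond one-to-one to policies $\mathbf u=K\eta$ with $K$ causal \cite{SkafBoyd}. The block $K_{tt}$ is the instantaneous gain from $y_t$ to $u_t$.

The inner cost is
\begin{equation}\label{eq:cost}
\sum_{t=0}^{T}x_t^\top Qx_t+\sum_{t=0}^{T-1}u_t^\top Ru_t+\|\nu\|^2=\xi^\top W(K)\xi .
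\end{equation}
Under any fixed law of $\xi$, the term $\|\nu\|^2$ does not depend on the controller. It is included to make $W(K)$ nonsingular. The data are samples $\hat\xi^1,\dots,\hat\xi^N$, with empirical law $\widehat{\mathbb P}_N$ and second moment $\hS=\frac1N\sum_i\hat\xi^i\hat\xi^{i\top}$.

\begin{assumption}\label{ass}
The matrices $Q$, $R$ and $\hS$ are positive definite, and $B$ has full column rank.
\end{assumption}

Assumption~\ref{ass} is in force everywhere except in Section~\ref{sec:beyond}. It gives $W(K)\succ0$, because $\xi$ is a linear function of $(\mathbf x,\mathbf u,\nu)$. Let $\mathbf Q$ and $\mathbf R$ be the block diagonal weights, and put
\[
D=\mathbf R+L_u^\top\mathbf QL_u,\qquad \Gamma\xi=L_u^\top\mathbf QL_w\omega,\qquad E(K)=DKH+\Gamma .
\]
Then $E(K)\xi=\mathbf R\mathbf u+L_u^\top\mathbf Q\mathbf x$ along the closed loop, and
\begin{equation}\label{eq:expand}
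W(K+V)=W(K)+(VH)^\top E(K)+E(K)^\top VH+(VH)^\top D\,VH .
\end{equation}
Hence $K$ minimizes the expected cost under a second moment $\Sigma\succ0$ if and only if
\begin{equation}\label{eq:bayes}
\tril\big(E(K)\Sigma H^\top\big)=0 .
\end{equation}

\subsection{Statistically guaranteed ambiguity sets}

For $p\ge1$ and $\Theta\in\mathbb S^d_{++}$, let $\mathbb B(\Theta)$ consist of the laws of $\hat\xi+\Theta^{1/2}\delta$, where $\hat\xi\sim\widehat{\mathbb P}_N$ and $\delta$ is any jointly distributed vector with $\mathbb E\|\delta\|^p\le1$. The order-$p$ Wasserstein ball with metric $\|\Lambda\,\cdot\|$ and radius $\varrho$ is $\mathbb B(\varrho^2\Lambda^{-2})$. Thus $\Theta$ encodes both the metric and the radius, and we also call it a metric.

Fix an isotropic radius $\varepsilon>0$. For $b\in(\varepsilon^2,\infty]$, define
\[
\mathcal A_b=\{\Theta:\varepsilon^2I\preceq\Theta\preceq bI\},\qquad
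\mathcal A_b^{=}=\{\Theta\in\mathcal A_b:\lambda_{\min}(\Theta)=\varepsilon^2\}.
\]
Every $\Theta\in\mathcal A_\infty$ satisfies $\mathbb B(\Theta)\supseteq\mathbb B(\varepsilon^2I)$. Whenever the isotropic ball contains the true law, all these balls do, however $\Theta$ is learned. This is the mechanism behind \cite[Theorem~1]{WNS}. The radius $\varepsilon\sigma_{\max}(\Lambda)$ used there, applied to all $\Lambda$ with condition number at most $\kappa$, produces exactly $\mathcal A_b^=$ with $b=\varepsilon^2\kappa^2$.

\subsection{Bilevel learning problem}

Outside Section~\ref{sec:beyond} we take $p=2$. The inner problem is
\begin{equation}\label{eq:inner}
\sK(\Theta)=\arg\min_{K\text{ causal}}\ \sup_{\mathbb Q\in\mathbb B(\Theta)}\mathbb E_{\mathbb Q}\big[\xi^\top W(K)\xi\big],
\end{equation}
and the outer problem is
\begin{equation}\label{eq:outer}
\min_{\Theta\in\mathcal A_b}\ J(\sK(\Theta))\quad\text{s.t.}\quad J_1(\sK(\Theta))\le0 .
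\end{equation}
The functions $J$ and $J_1$ need not be related to \eqref{eq:cost}. Trajectories are affine in $K$. Therefore an average of convex trajectory costs over initial states and disturbances is convex in $K$, and so is the conditional value-at-risk (CVaR) of a convex constraint function. Our benchmark is the best causal linear controller:
\begin{equation}\label{eq:policy}
\min_{K\text{ causal}}\ J(K)\quad\text{s.t.}\quad J_1(K)\le0 .
\end{equation}

\begin{remark}
The inner problem of \cite{WNS} has a piecewise affine cost, order $p=1$ and a CVaR constraint, and it is solved again at each measured state. Problem \eqref{eq:inner} includes $x_0$ in the uncertainty, so one solution serves a whole region of initial states. Certified safety can be retained by taking $J_1$ to be the worst-case CVaR over $\mathbb B(\varepsilon^2I)$. This constraint is convex, and it is implied by the same constraint over any learned ball.
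\end{remark}

\begin{remark}\label{rem:fict}
A plant with exact state measurements can also use the noisy-sensing design. Suppose the samples of $\omega$ have a nonsingular second moment and $N\ge d$. Take $C=I$ and append generic artificial samples $\hat\nu^i$ of norm at most $\epsilon'$. Then $\hS\succ0$, the controller class is unchanged, and the radius $\varepsilon+\epsilon'$ preserves coverage. The outer cost is still evaluated on the real plant.
\end{remark}

\section{The Metric-to-Controller Map}

This section describes the range of $\sK$ and proves the lifting theorem on which the global results rest.

\subsection{Regular controllers}

\begin{definition}[Regular controller]
With noisy sensing, every causal $K$ is regular. With exact sensing, a causal $K$ is regular if
\[
B-AQ^{-1}K_{tt}^\top R\quad\text{has full column rank for }t=1,\dots,T-1 .
\]
The set of regular controllers is denoted by $\mathcal R$.
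\end{definition}

The complement of $\mathcal R$ is a proper algebraic subset, so $\mathcal R$ is open and dense. The next lemma says that a regular controller is optimal for some noise law, and that a change of controller can be offset by a causal change of the noise.

\begin{lemma}\label{lem:reg}
Let $K\in\mathcal R$.
\begin{itemize}
\item[(a)] There is $\Sigma\succ0$ satisfying \eqref{eq:bayes}.
\item[(b)] For every causal $V$ there are $Y\in\mathbb R^{d\times d}$ and a causal $L$ with
\[
E(K)Y=-DVH,\qquad HY=LH,\qquad \|Y\|\le c_0\|V\| .
\]
The constant $c_0$ is uniform over compact subsets of $\mathcal R$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:reg}.
\end{proof}

\subsection{Attainable controllers}

Given a causal $K$ and $\Sigma\succ0$, write $W=W(K)$ and let $P$ be the unique positive definite solution of $P\hS P=W\Sigma W$. Define
\begin{equation}\label{eq:T}
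S=W^{-1}-P^{-1},\qquad \tau=\ip{S}{P\hS P},\qquad \sT(K,\Sigma)=\tau S .
\end{equation}
These are smooth functions of $(K,\Sigma)$. When $S\succ0$, the matrix $\sT(K,\Sigma)$ is a metric for which $\Sigma$ is the worst-case second moment against $K$. To make this precise, we use the standard dual of a worst-case quadratic expectation \cite{KMNS},
\begin{equation}\label{eq:psi}
\psi(K,\tau;\Theta)=\tau+\ip{\hS}{(W(K)^{-1}-\Theta/\tau)^{-1}},\qquad \tau\Theta^{-1}\succ W(K).
\end{equation}

\begin{lemma}\label{lem:inner}
For $\Theta\succ0$, the function $\psi$ has a positive definite Hessian in $(K,\tau)$ and a unique minimizer. The $K$-component of this minimizer is the unique solution of \eqref{eq:inner}. The map $\sK$ is smooth and semialgebraic. If $S\succ0$ in \eqref{eq:T}, then at $(K,\tau;\sT(K,\Sigma))$,
\begin{equation}\label{eq:grad}
\partial_\tau\psi=0,\qquad \nabla_K\psi=2\tril\big(E(K)\Sigma H^\top\big).
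\end{equation}
Moreover, $K=\sK(\Theta)$ if and only if $\Theta=\sT(K,\Sigma)$ for some $\Sigma\succ0$ that satisfies \eqref{eq:bayes} and gives $S\succ0$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:inner}.
\end{proof}

Condition \eqref{eq:bayes} ignores the scale of $\Sigma$. This one free parameter is enough to meet any prescribed radius.

\begin{theorem}[Attainability]\label{thm:univ}
Suppose Assumption~\ref{ass} holds. For every $\varepsilon>0$ and $K\in\mathcal R$, there is $\Lambda\succ0$ such that $K$ is the unique solution of \eqref{eq:inner} for the ball with metric $\|\Lambda\,\cdot\|$ and radius $\varepsilon\sigma_{\max}(\Lambda)$.
\end{theorem}
\begin{proof}
Take $\Sigma$ from Lemma~\ref{lem:reg}(a), with its matrix $P$, and let $s_0=\lambda_{\max}(P^{-1}W)$. For $s>s_0$, we have $S_s=W^{-1}-s^{-1}P^{-1}\succ0$ and
\begin{equation}\label{eq:ray}
\Theta_s:=\sT(K,s^2\Sigma)=s^2\ip{S_s}{P\hS P}\,S_s .
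\end{equation}
Lemma~\ref{lem:inner} gives $\sK(\Theta_s)=K$. The function $\lambda_{\min}(\Theta_s)$ is continuous and increasing. It tends to $0$ as $s\downarrow s_0$, because $S_{s_0}$ is singular, and to $\infty$ as $s\to\infty$. Choose $s$ with $\lambda_{\min}(\Theta_s)=\varepsilon^2$ and put $\Lambda=\varepsilon\Theta_s^{-1/2}$. Then $\sigma_{\max}(\Lambda)=1$, and the ball is $\mathbb B(\Theta_s)$.
\end{proof}

\begin{remark}
With exact sensing, regularity cannot simply be dropped. Take the scalar system with $A=B=Q=R=1$, $T=2$ and $u_t=x_t$. The components of $E(K)\xi$ are $u_0+x_1+x_2$ and $u_1+x_2$. By \eqref{eq:bayes}, both would have to be orthogonal to $x_0$ in mean square. Their difference is $x_0$, so no metric yields this controller.
\end{remark}

\subsection{Monotone lifting}

Attainability alone does not exclude local traps. For that we need to move the controller by small changes of the metric that respect $\Theta\succeq\varepsilon^2I$, with a bound that survives as the metric degenerates.

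\begin{theorem}[Monotone lifting]\label{thm:lift}
Suppose Assumption~\ref{ass} holds, and let $\mathcal K\subset\mathcal R$ be compact. There is $c>0$, depending only on $\mathcal K$, $\hS$, the system and the cost \eqref{eq:cost}, with the following property. For every $\Theta\succ0$ with $\sK(\Theta)\in\mathcal K$ and every causal $V$, there is a symmetric $\dot\Theta$ such that
\[
\sK'(\Theta)\dot\Theta=V,\qquad \dot\Theta\succeq0,\qquad \|\dot\Theta\|\le c\,(1+\|\Theta\|)\,\|V\| .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lift}.
\end{proof}

The sign of $\dot\Theta$ means that the statistical guarantee never blocks descent. The linear growth in $\|\Theta\|$ is equally important, since both arguments in Section~\ref{sec:theory} rely on the divergence of $\int^\infty dr/(1+r)$.

\section{Solution Algorithm}

We analyze ordinary projected hypergradient descent on $F=J\circ\sK$, without the outer constraint. By Lemma~\ref{lem:inner}, the hypergradient $\nabla F(\Theta)=\sK'(\Theta)^*\nabla J(\sK(\Theta))$ is obtained from one linear system in the Hessian of $\psi$. Projection onto $\mathcal A_\infty$ raises every eigenvalue below $\varepsilon^2$ to $\varepsilon^2$. All iterates therefore keep the statistical guarantee.

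\begin{algorithm}
\caption{Projected hypergradient descent on the metric}\label{alg}
\begin{algorithmic}[1]
\State \textbf{given} $\Theta^0\in\mathcal A_\infty$ and a step size $\gamma>0$
\For{$k=0,1,\dots$}
\State compute $K^k=\sK(\Theta^k)$ by minimizing \eqref{eq:psi}
\State $\Theta^{k+1}\gets\Pi_{\mathcal A_\infty}\big(\Theta^k-\gamma\,\sK'(\Theta^k)^*\nabla J(K^k)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

When \eqref{eq:policy} is an explicit convex program with a regular solution, there is also a direct method for $b=\infty$. Solve \eqref{eq:policy}, find $\Sigma\succ0$ satisfying the linear equations \eqref{eq:bayes}, and bisect on $s$ in \eqref{eq:ray}. The resulting metric is a global solution of \eqref{eq:outer}.

\section{Theoretical Analysis}\label{sec:theory}

We first study stationary points, which is relevant to any algorithm that converges to them. We then prove convergence of Algorithm~\ref{alg}, and finally leave the quadratic setting.

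\subsection{Global optimality of stationary points}

\begin{definition}[Stationary metric]
Let $J$ and $J_1$ be finite and convex. A feasible $\Theta$, with $K=\sK(\Theta)$, is stationary for \eqref{eq:outer} if there are $\lambda\ge0$ with $\lambda J_1(K)=0$, a matrix $G\in\partial J(K)+\lambda\,\partial J_1(K)$, and $Z_1,Z_2\succeq0$ such that
\begin{equation}\label{eq:kkt}
\sK'(\Theta)^*G=Z_1-Z_2,\qquad \ip{Z_1}{\Theta-\varepsilon^2I}=\ip{Z_2}{bI-\Theta}=0 .
\end{equation}
For $b=\infty$, the last condition means $Z_2=0$.
\end{definition}

These are the Karush--Kuhn--Tucker (KKT) conditions. An upper eigenvalue bound, such as the one imposed in \cite{WNS}, might create new solutions of \eqref{eq:kkt} however large it is. The next lemma excludes this over compact sets of controllers.

\begin{lemma}\label{lem:ceil}
For every compact $\mathcal K\subset\mathcal R$ there is a finite $b_0>\varepsilon^2$ with the following property. Let $b\in[b_0,\infty]$, $\Theta\in\mathcal A_b$ and $\sK(\Theta)\in\mathcal K$. If a causal $G$ satisfies \eqref{eq:kkt} with $Z_2\succeq0$ and with $Z_1$ semidefinite of either sign, then $G=0$.
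\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:ceil}.
\end{proof}

\begin{theorem}[No spurious stationary points]\label{thm:stat}
Suppose Assumption~\ref{ass} holds. Let $\mathcal K\subset\mathcal R$ be compact, let $b\in[b_0,\infty]$ with $b_0$ from Lemma~\ref{lem:ceil}, and let $J,J_1$ be any finite convex functions. If $\Theta$ is stationary for \eqref{eq:outer} and $\sK(\Theta)\in\mathcal K$, then $\sK(\Theta)$ solves \eqref{eq:policy}. In particular, $\Theta$ is globally optimal.

If $J_1$ is negative somewhere, the same conclusion holds for every local minimizer with $\sK(\Theta)\in\mathcal K$, whether \eqref{eq:outer} is posed over $\mathcal A_b$ or over $\mathcal A_b^=$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ceil} gives $G=0$. Thus $K=\sK(\Theta)$ satisfies the KKT conditions of the convex program \eqref{eq:policy}, which are sufficient.

For a local minimizer, write the matrix constraints in terms of $\lambda_{\min}(\Theta)$ and $\lambda_{\max}(\Theta)$. The Fritz John rule for locally Lipschitz programs \cite[Theorem~6.1.1]{Clarke} gives \eqref{eq:kkt} with $G\in\lambda_0\partial J(K)+\lambda\,\partial J_1(K)$. Here $\lambda_0,\lambda\ge0$, $\lambda J_1(K)=0$, $Z_2\succeq0$, $Z_1$ is semidefinite of one sign, and $(\lambda_0,\lambda,Z_1,Z_2)\ne0$. Again $G=0$, so $Z_1=Z_2$. These matrices have orthogonal ranges, so both vanish. If $\lambda_0=0$, then $J_1(K)=0$ and $0\in\partial J_1(K)$, although $J_1$ takes a negative value. Hence $\lambda_0>0$, and $K$ solves \eqref{eq:policy}.
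\end{proof}

The threshold $b_0$ does not depend on $J$ or $J_1$. Our proof gives no explicit value for it.

\subsection{Convergence of the algorithm}

For convergence, convexity of $J$ can be replaced by gradient dominance.

\begin{assumption}\label{ass:PL}
The function $J$ is twice continuously differentiable on an open set $\mathcal U$ of causal matrices that contains $K^0$. The set $\mathcal K=\{K\in\mathcal U:J(K)\le J(K^0)\}$ is a compact subset of $\mathcal R$. For some $\mu>0$ and $J^*=\min_{\mathcal U}J$,
\[
\|\nabla J(K)\|^2\ge2\mu\,(J(K)-J^*)\qquad\text{for all }K\in\mathcal K .
\]
\end{assumption}

With noisy sensing, every strongly convex $C^2$ function satisfies this assumption for every initial metric.

\begin{theorem}[Global linear convergence]\label{thm:conv}
Suppose Assumptions~\ref{ass} and~\ref{ass:PL} hold, and write $e_k=J(K^k)-J^*$.
\begin{itemize}
\item[(i)] Let $c$ be the constant of Theorem~\ref{thm:lift} for $\mathcal K$, and put
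\[
r=(1+\|\Theta^0\|)\exp\big(c\sqrt{8e_0/\mu}\big).
\]
For every sufficiently small $\gamma>0$, Algorithm~\ref{alg} satisfies
\[
1+\|\Theta^k\|\le r,\qquad e_k\le\Big(1-\frac{\gamma\mu}{c^2r^2}\Big)^ke_0\qquad\text{for all }k .
\]
The metrics converge to some $\Theta^\infty\in\mathcal A_\infty$ with $J(\sK(\Theta^\infty))=J^*$.
\item[(ii)] Alternatively, set $\Theta=\varepsilon^2\Lambda^{-2}$ and fix $0\prec\Lambda^0\preceq I$. For every sufficiently large $\kappa$, and every sufficiently small step size, projected gradient descent in $\Lambda$ over $\{\kappa^{-1}I\preceq\Lambda\preceq I\}$ drives $e_k$ to zero at a linear rate.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:conv}.
\end{proof}

In part (i), boundedness of the iterates is a conclusion, whereas \cite[Theorem~5.1]{Ohnemus} assumes it and \cite{WNS} enforces it by projection. We do not claim that the rate is polynomial in the problem size.

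\subsection{Beyond quadratic costs}\label{sec:beyond}

An approximate theory holds for every order $p\ge1$ and allows an inner CVaR constraint, provided the ball also covers actuator noise. Use noisy sensing, let the applied input be $\tilde{\mathbf u}=K\eta+\upsilon$, and let $\xi=(\omega,\upsilon,\nu)$. Now $\eta$ is the output under zero commanded input. The trajectory is determined by $z=(\omega,\tilde{\mathbf u})=\Phi(K)\xi$. Let $h$ and $g$ be convex functions with
\begin{equation}\label{eq:growth}
|h(z)|+|g(z)|\le\alpha_1(1+\|z\|^p),\qquad h(z)\ge\alpha_0\|\tilde{\mathbf u}\|-\alpha_1
\end{equation}
for some $\alpha_0,\alpha_1>0$. At a fixed risk level, the inner problem minimizes
\[
\mathcal V(K,\Theta)=\sup_{\mathbb Q\in\mathbb B(\Theta)}\mathbb E_{\mathbb Q}[h(z)]
\quad\text{over}\quad
\mathcal F(\Theta)=\Big\{K\text{ causal}:\sup_{\mathbb Q\in\mathbb B(\Theta)}\mathrm{CVaR}^{\mathbb Q}(g(z))\le0\Big\}.
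\]

\begin{theorem}\label{thm:convex}
In this setting, every inner solution for a metric in $\mathcal A_\infty$ lies in $\mathcal F(\varepsilon^2I)$. Conversely, let $\Theta^0\in\mathcal A_\infty$ have a unique inner solution $K^0$, and let $K^1\in\mathcal F(\varepsilon^2I)$ and $\delta>0$. There is a continuous path in $\mathcal A_\infty$, starting at $\Theta^0$, along which inner solutions exist and all lie within $\delta$ of the segment $[K^0,K^1]$. At its end, all inner solutions lie within $\delta$ of $K^1$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:convex}.
\end{proof}

In this model, learning never relaxes the isotropic safety constraint, and up to closure it faces no other restriction. For a convex outer cost, any better safe controller can be approached along a path on which the cost exceeds its initial value by an arbitrarily small amount.

The formulation of \cite{WNS} behaves differently. Its inner problem optimizes $\mathbf u=\mathbf M\mathbf w+\mathbf v$, with $\mathbf M$ strictly causal, against an order-one ball of radius $\varepsilon\sigma_{\max}(\Lambda)$ on $\mathbf w$. Both levels have convex piecewise affine costs, and the input applied is the feedforward term $v_0$.

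\begin{theorem}\label{thm:hard}
Consider the bilevel program of \cite{WNS} with $n$ states, one input, $A=0$, $T=2$, unbounded support, no active safety constraint and outer cost $|u_0|$. Let $\Lambda$ range over all metrics with condition number at most $\kappa$, where $56(n+1)\le\kappa\le\infty$. It is NP-hard to distinguish an optimal value of at most $1/8$ from one of at least $1/4$. This holds however ties in the inner problem are broken.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:hard}.
\end{proof}

\section{Case Study}

We work out two cases analytically. Both use noisy sensing and Assumption~\ref{ass}.

\subsection{Training on the samples that define the ball}

Let $J(K)=\ip{W(K)}{\Sigma_{\mathrm o}}$, where $\Sigma_{\mathrm o}\succ0$ is the second moment of the training rollouts. This function is strongly convex by \eqref{eq:expand}. By Theorem~\ref{thm:conv}, learning converges to the optimal linear controller for $\Sigma_{\mathrm o}$, whatever the radius. If $\Sigma_{\mathrm o}$ is the true second moment, the learned controller has no excess cost over the best linear one.

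If the rollouts reuse the samples at the center of the ball, then $\Sigma_{\mathrm o}=\hS$ and the limit is the sample-average controller $\widehat K$. Taking $\Sigma=\hS$ in \eqref{eq:ray} gives $P=W(\widehat K)$, so $\Theta_s$ is proportional to $W(\widehat K)^{-1}$. Hence
\[
\Lambda=W(\widehat K)^{1/2}
\]
is a globally optimal metric for every $\varepsilon$. The worst-case law is then a dilation of the data, which does not change the optimal decision. The certificate remains valid, but the controller is the one obtained with no robustness at all. Coverage of the true law therefore does not by itself protect an end-to-end design from overfitting.

\subsection{Receding-horizon regulation with a wrong model}

Take $C=I$ as in Remark~\ref{rem:fict}, and apply the first gain at every step, $u_t=K_{00}x_t$. Let the real plant be $x_{t+1}=A_\star x_t+B_\star u_t$, which may differ from the model. Let $x_0$ be uniform on a bounded region with nonempty interior. For $Q_\star,R_\star\succ0$, define
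\[
J(K)=\mathbb E\sum_{t=0}^\infty\big(x_t^\top Q_\star x_t+u_t^\top R_\star u_t\big)+\sum_{(t,s)\ne(0,0)}\|K_{ts}\|^2 .
\]
The second sum penalizes only gains that are never applied.

\begin{proposition}
If the initial gain $K^0_{00}$ stabilizes the real plant, then Algorithm~\ref{alg} with a small enough step size drives $K_{00}^k$ to the infinite-horizon LQR gain of that plant. The cost converges linearly. This holds for every horizon $T\ge1$ and radius $\varepsilon>0$.
\end{proposition}
\begin{proof}
We have $\mathbb E x_0x_0^\top\succ0$. On the stabilizing gains, the LQR cost is therefore smooth with compact sublevel sets \cite{Bu}. It is also gradient dominated, with the LQR gain as its only minimizer \cite{Fazel}. Adding a separate squared norm preserves these properties, so Theorem~\ref{thm:conv}(i) applies.
\end{proof}

\section{Conclusion}

For linear-quadratic DRC under Assumption~\ref{ass}, with the initial state and sensor noise in the ball, statistically guaranteed metrics reach every causal linear controller. Under Assumption~\ref{ass:PL}, gradient descent on the metric finds the best one at a linear rate. The convergence proof rests on the fact that enlarging the ambiguity set can move the controller in any direction. The original piecewise affine formulation is NP-hard. Global convergence with inner constraints, and rates that are polynomial in the horizon, remain open.

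\appendix

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

Write $E=E(K)$.

\emph{Noisy sensing.} For every $\omega$, a suitable $\nu$ gives $H\xi=0$. Since $L_u$ has full column rank, $\Gamma$ maps $\ker H$ onto the input space. Hence there is a fixed matrix $X_0$ with $HX_0=0$ and $\Gamma X_0=I$, and then $EX_0=I$. Part (b) holds with $Y=-X_0DVH$ and $L=0$.

The same identities show that the rows of $H$ and $E$ are jointly independent. Complete them to an invertible matrix $O$ and put $\Sigma=(O^\top O)^{-1}$. Then $O\Sigma O^\top=I$, so $E\Sigma H^\top=0$. This proves (a).

\emph{Exact sensing, part (a).} The matrices $\dot W[V]=(VH)^\top E+E^\top VH$, for causal $V$, form a subspace. If it contains no nonzero positive semidefinite matrix, then by separation it is orthogonal to some $\Sigma\succ0$, which is \eqref{eq:bayes}. Suppose therefore that $\dot W[V]\succeq0$ with $V\ne0$.

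Let $s$ index the last nonzero block column of $V$. Choose $\xi$ such that $H\xi$ is supported on block $s$ and $\bar{\mathbf u}=VH\xi\ne0$. Put $\bar{\mathbf x}=L_u\bar{\mathbf u}$. Then $\bar u_t=0$ for $t<s$, and $\bar x_t=0$ for $t\le s$.

Any state sequence $\mathbf x$ that vanishes up to time $s$ is the closed-loop response to some disturbance $\zeta$. Let $\mathbf u$ be the corresponding input. We have $VH\zeta=0$, so $\zeta^\top\dot W[V]\zeta=0$ and hence $\dot W[V]\zeta=0$. It follows that
\begin{equation}\label{eq:orth}
0=\xi^\top\dot W[V]\zeta=\bar{\mathbf u}^\top E\zeta=\bar{\mathbf u}^\top\mathbf R\mathbf u+\bar{\mathbf x}^\top\mathbf Q\mathbf x .
\end{equation}
Taking $\mathbf x$ supported at time $T$ gives $\bar x_T=0$.

Now let $s<t<T$, and suppose that $\bar x_{t+1}=0$ and $\bar u_j=0$ for $j>t$. Take $\mathbf x$ supported at time $t$. Then $u_j=0$ for $j<t$ and $u_t=K_{tt}x_t$, so \eqref{eq:orth} gives $Q\bar x_t+K_{tt}^\top R\bar u_t=0$. Thus
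\[
0=\bar x_{t+1}=(B-AQ^{-1}K_{tt}^\top R)\,\bar u_t ,
\]
and regularity gives $\bar u_t=0$ and $\bar x_t=0$. Backward induction ends with $0=\bar x_{s+1}=B\bar u_s$. So $\bar{\mathbf u}=0$, a contradiction.

\emph{Exact sensing, part (b).} Given $\xi$, with $\eta=H\xi$, we construct costates $\pi_1,\dots,\pi_T$. Set $\pi_{T+1}=0$ and
\[
\bar x_0=0,\quad \bar x_t=Q^{-1}(\pi_t-A^\top\pi_{t+1})\ \ (t\ge1),\qquad
\bar\eta_t=\bar x_t-(L_u\bar{\mathbf u})_t,\qquad
\bar{\mathbf u}=K\bar\eta+V\eta .
\]
These definitions are recursive, since $(L_u\bar{\mathbf u})_t$ involves only earlier inputs. We require
\begin{equation}\label{eq:costate}
R\bar u_t+B^\top\pi_{t+1}=0,\qquad t=0,\dots,T-1 .
\end{equation}
In this equation, the coefficient of $\pi_{t+1}$ is $B^\top$ for $t=0$, and $(B-AQ^{-1}K_{tt}^\top R)^\top$ for $t\ge1$. It has full row rank. All other terms are linear in $\pi_1,\dots,\pi_t$ and $\eta_0,\dots,\eta_t$. Solving forward with pseudoinverses makes $\pi_{t+1}$, $\bar u_t$ and $\bar\eta_t$ linear functions of $\eta_0,\dots,\eta_t$. In particular, $\bar\eta=L\eta$ with $L$ causal.

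Define $Y\xi=L_w^{-1}(\bar{\mathbf x}-L_u\bar{\mathbf u})$. Then $HY\xi=\bar\eta$, so $HY=LH$. Moreover,
\[
EY\xi+DVH\xi=D\bar{\mathbf u}+\Gamma Y\xi=\mathbf R\bar{\mathbf u}+L_u^\top\mathbf Q\bar{\mathbf x}.
\]
Block $t$ of the right side is the left side of \eqref{eq:costate}, so it vanishes. Finally, $Y$ is linear in $V$ and continuous in $K\in\mathcal R$, which gives the uniform bound. \hfill$\square$

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

Fix $\Theta\succ0$. By \eqref{eq:expand}, the domain $\{(K,\tau):\tau\Theta^{-1}\succ W(K)\}$ is open and convex. On it, put $S=\Theta/\tau$ and $P=(W^{-1}-S)^{-1}$. Completing the square gives
\begin{equation}\label{eq:sup}
\max_\xi\big\{\xi^\top W\xi-\tau(\xi-\hat\xi)^\top\Theta^{-1}(\xi-\hat\xi)\big\}=\hat\xi^\top P\hat\xi ,
\end{equation}
with maximizer $\xi=W^{-1}P\hat\xi=\hat\xi+SP\hat\xi$. Thus $\psi$ is $\tau$ plus the empirical mean of \eqref{eq:sup}. It is therefore convex in $(K,\tau)$, and it bounds the worst-case cost of $K$ from above. Let $\Sigma=W^{-1}P\hS PW^{-1}$ be the second moment of the maximizers. The envelope theorem gives
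\begin{equation}\label{eq:env}
\partial_\tau\psi=1-\tau^{-1}\ip{S}{P\hS P},\qquad \nabla_K\psi=2\tril\big(E(K)\Sigma H^\top\big).
\end{equation}

Since $\hS\succ0$, the function $\psi$ tends to infinity at the boundary of its domain. It is also bounded below by the coercive function $\tau+\ip{\hS}{W(K)}$. Its minimum is therefore attained, both jointly and in $\tau$ for each fixed $K$. When $\partial_\tau\psi=0$, the maximizers in \eqref{eq:sup} have mean transport cost exactly one. Their law then belongs to $\mathbb B(\Theta)$ and has expected cost $\psi$. So the worst-case cost of $K$ equals $\min_\tau\psi$.

Consider the second derivative of $\psi$ in a nonzero direction $(V,\dot\tau)$. Freezing the maximizers gives a minorant that touches $\psi$ at the base point. Hence the second derivative is at least $2\ip{(VH)^\top DVH}{\Sigma}$, which is positive if $V\ne0$. If $V=0$, diagonalize $W^{1/2}\Theta W^{1/2}$, with eigenvalues $m_i>0$. Then $\psi-\tau$ is a positive combination of the functions $\tau/(\tau-m_i)$, whose second derivatives are positive.

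The Hessian is thus positive definite. The minimizer is unique, and it is smooth in $\Theta$ by the implicit function theorem. It is characterized by rational equations and semidefinite inequalities, so $\sK$ is semialgebraic by the Tarski--Seidenberg theorem. Finally, the relations among $\Theta,\tau,S,P,\Sigma$ above, together with $\partial_\tau\psi=0$, are exactly \eqref{eq:T} with $S\succ0$ and $\Theta=\sT(K,\Sigma)$. The remaining claims follow from \eqref{eq:env}. \hfill$\square$

\section{Proof of Theorem \ref{thm:lift}}\label{app:lift}

Normalize $\|V\|=1$. Replacing $\xi$ by $\hS^{-1/2}\xi$ preserves the semidefinite order and the identities of Lemma~\ref{lem:reg}(b), and it changes norms by fixed factors. We may therefore assume $\hS=I$. The symbol $\lesssim$ hides constants with the dependence stated in the theorem.

Let $K=\sK(\Theta)$, and take $\Sigma,P,S,\tau$ from Lemma~\ref{lem:inner}. Then
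\[
P^2=W\Sigma W,\qquad S=W^{-1}-P^{-1}\succ0,\qquad \tau=\ip{S}{P^2}=\ip{W^{-1}}{P^2}-\tr P,\qquad \Theta=\tau S .
\]
Both $W$ and $W^{-1}$ are bounded on $\mathcal K$, and $P\succ W$. The first formula for $\tau$ gives $\|S\|\lesssim\tau$, and $S\prec W^{-1}$ gives $\|S\|\lesssim1$. The second formula gives $\|P\|^2\lesssim1+\tau$. Since $\tr P\lesssim\|P\|^2$ and $(1+\tau)\min\{1,\tau\}\le2\tau$,
\begin{equation}\label{eq:size}
(\|P\|^2+\tr P)\,\|S\|\lesssim\tau .
\end{equation}
Also $\tau^2=\ip{\Theta}{P^2}\lesssim\|\Theta\|(1+\tau)$, and so
\begin{equation}\label{eq:tau}
\tau\lesssim1+\|\Theta\| .
\end{equation}

\emph{A lift of $V$.} Take $Y$ and $L$ from Lemma~\ref{lem:reg}(b). Perturb $(K,\Sigma)$ in the direction $\dot K=V$, $\dot\Sigma=Y\Sigma+\Sigma Y^\top$. The derivative of $E\Sigma H^\top$ is
\[
DVH\Sigma H^\top+EY\Sigma H^\top+E\Sigma(HY)^\top=E\Sigma H^\top L^\top .
\]
By \eqref{eq:bayes}, this is a strictly block upper triangular matrix times a block upper triangular one. Its causal part is zero. Let $\dot\Theta_0$ be the corresponding derivative of $\sT$. By \eqref{eq:grad}, the equations $\nabla_{K,\tau}\psi=0$ are preserved to first order. The Hessian of $\psi$ is invertible, so $\sK'(\Theta)\dot\Theta_0=V$.

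To bound $\dot\Theta_0$, differentiate $P^2=W\Sigma W$:
\[
P\dot P+\dot PP=UP^2+P^2U^\top,\qquad U=\dot WW^{-1}+WYW^{-1},\qquad\|U\|\lesssim1 .
\]
In an orthonormal eigenbasis of $P$, with eigenvalues $p_i\gtrsim1$,
\[
|\dot P_{ij}|=\frac{|U_{ij}p_j^2+U_{ji}p_i^2|}{p_i+p_j}\le|U_{ij}|p_j+|U_{ji}|p_i .
\]
Consequently $\|\dot P\|\lesssim\|P\|$ and $\|P^{-1}\dot PP^{-1}\|\lesssim1$, whatever the condition number of $P$. It follows that $\dot S=-W^{-1}\dot WW^{-1}+P^{-1}\dot PP^{-1}$ satisfies $\|\dot S\|\lesssim1$, and that $|\dot\tau|\lesssim\|P\|^2$. By \eqref{eq:size},
\begin{equation}\label{eq:lift0}
\|\dot\Theta_0\|=\|\dot\tau S+\tau\dot S\|\lesssim\tau .
\end{equation}

\emph{An enlargement that fixes the controller.} Now perturb in the direction $\dot K=0$, $\dot\Sigma=2\Sigma$. This preserves \eqref{eq:bayes}, so the resulting derivative $\dot\Theta_1$ of $\sT$ satisfies $\sK'(\Theta)\dot\Theta_1=0$. Here $\dot P=P$, $\dot S=P^{-1}$ and $\dot\tau=2\tau+\tr P$. Therefore
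\begin{equation}\label{eq:lift1}
\dot\Theta_1=\tau W^{-1}+(\tau+\tr P)S\succeq\tau W^{-1},\qquad\|\dot\Theta_1\|\lesssim\tau ,
\end{equation}
where the norm bound uses \eqref{eq:size}.

By \eqref{eq:lift0} and \eqref{eq:lift1}, there is a constant $\beta\lesssim1$ such that $\dot\Theta=\dot\Theta_0+\beta\dot\Theta_1\succeq0$. This matrix is mapped to $V$, and $\|\dot\Theta\|\lesssim\tau\lesssim1+\|\Theta\|$ by \eqref{eq:tau}. \hfill$\square$

\section{Proof of Lemma \ref{lem:ceil}}\label{app:ceil}

We use a curve argument of the kind developed for asymptotic critical values \cite{KOS}. Enlarge $\mathcal K$ to a finite union of closed balls in $\mathcal R$, so that it is semialgebraic. Suppose that \eqref{eq:kkt} holds with $G\ne0$, and rescale so that $\|G\|=1$.

If $Z_1\preceq0$, apply Theorem~\ref{thm:lift} with $V=G$. This gives $1=\ip{Z_1-Z_2}{\dot\Theta}\le0$, which is impossible. Hence $Z_1\succeq0$. Taking $V=-G$ instead gives
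\begin{equation}\label{eq:Z2}
1=\ip{Z_2-Z_1}{\dot\Theta}\le c\,(1+\|\Theta\|)\tr Z_2 .
\end{equation}
This settles the case $b=\infty$.

Suppose that such solutions exist for arbitrarily large finite $b$. The tuples $(b,\Theta,G,Z_1,Z_2)$ form a semialgebraic set, so its projection onto $b$ contains a half-line. We use two standard facts \cite{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a half-line is eventually $C^1$ and monotone. We thus obtain solutions $\Theta(b),G(b),Z_1(b),Z_2(b)$, with $\Theta(b)$ of class $C^1$ for large $b$. Each entry of $K(b)=\sK(\Theta(b))$ is bounded and eventually monotone, so
\begin{equation}\label{eq:length}
\int^\infty\Big\|\frac{dK}{db}\Big\|\,db<\infty .
\end{equation}

For fixed $b$, the functions $t\mapsto\ip{Z_1(b)}{\Theta(t)-\varepsilon^2I}$ and $t\mapsto\ip{Z_2(b)}{tI-\Theta(t)}$ are nonnegative and vanish at $t=b$. Their derivatives there are zero. Therefore
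\[
\Big\langle G,\frac{dK}{db}\Big\rangle=\Big\langle Z_1-Z_2,\frac{d\Theta}{db}\Big\rangle=-\tr Z_2 .
\]
Since $\|\Theta(b)\|\le\sqrt d\,b$, inequality \eqref{eq:Z2} yields $\|dK/db\|\ge1/(c(1+\sqrt d\,b))$. This contradicts \eqref{eq:length}. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\emph{Part (i).} The set $\mathcal X=\{\Theta\in\mathcal A_\infty:1+\|\Theta\|\le r,\ \sK(\Theta)\in\mathcal K\}$ is compact. Choose $\rho>0$ such that $F$ is $C^2$ on the closed $\rho$-neighborhood of $\mathcal X$, and let $\ell$ bound its Hessian there. Take $\gamma$ with $\gamma\ell\le1$ and $\gamma\max_{\mathcal X}\|\nabla F\|\le\rho$.

Assume that $\Theta^0,\dots,\Theta^k\in\mathcal X$. Write $\Delta_k=\Theta^{k+1}-\Theta^k$ and $r_k=1+\|\Theta^k\|$. The projection gives $\|\Delta_k\|\le\rho$ and $\ip{\nabla F(\Theta^k)}{\Delta_k}\le-\|\Delta_k\|^2/\gamma$. Hence
\begin{equation}\label{eq:descent}
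e_k-e_{k+1}\ge\frac{\|\Delta_k\|^2}{2\gamma},
\end{equation}
and $K^{k+1}\in\mathcal K$. If $e_k=0$, the iteration is stationary from then on, so suppose that $e_k>0$.

Let $\dot\Theta\succeq0$ be the lift of $-\nabla J(K^k)/\|\nabla J(K^k)\|$ at $\Theta^k$ given by Theorem~\ref{thm:lift}. Since $\Theta^{k+1}+\dot\Theta\in\mathcal A_\infty$, the projection inequality gives $\ip{\gamma\nabla F(\Theta^k)+\Delta_k}{\dot\Theta}\ge0$. Therefore
\begin{equation}\label{eq:step}
c\,r_k\|\Delta_k\|\ge\gamma\|\nabla J(K^k)\|\ge\gamma\sqrt{2\mu e_k}.
\end{equation}

We now apply the {\L}ojasiewicz length argument \cite{Absil} to $\log r_k$. Combining \eqref{eq:descent} and \eqref{eq:step},
\[
\log\frac{r_{k+1}}{r_k}\le\frac{\|\Delta_k\|}{r_k}\le\frac{2c\,(e_k-e_{k+1})}{\sqrt{2\mu e_k}}\le c\sqrt{8/\mu}\,\big(\sqrt{e_k}-\sqrt{e_{k+1}}\big).
\]
Summing over the iterations gives $r_{k+1}\le r$. Thus $\Theta^{k+1}\in\mathcal X$, which closes the induction. The same two inequalities give $e_k-e_{k+1}\ge\gamma\mu e_k/(cr)^2$, which is the stated rate. The last display also shows that $\sum_k\|\Delta_k\|<\infty$, so the metrics converge.

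\emph{Part (ii).} Choose $\kappa$ such that $\Lambda^0\succeq\kappa^{-1}I$ and $b=\varepsilon^2\kappa^2\ge b_0$. Let $\widetilde\sK(\Lambda)=\sK(\varepsilon^2\Lambda^{-2})$ and $\widetilde F=J\circ\widetilde\sK$. Let $\mathcal N(\Lambda)$ be the normal cone of the feasible set in $\Lambda$. The diffeomorphism $\Lambda\mapsto\varepsilon^2\Lambda^{-2}$ maps that set onto $\mathcal A_b$, so their normal cones correspond. By Lemma~\ref{lem:ceil}, compactness and closedness of the graph of $\mathcal N$, there is $\sigma>0$ with
\[
\mathrm{dist}\big(0,\ \widetilde\sK'(\Lambda)^*G+\mathcal N(\Lambda)\big)\ge\sigma\|G\|
\]
for all causal $G$ and all feasible $\Lambda$ with $\widetilde\sK(\Lambda)\in\mathcal K$.

Choose $\gamma$ as before for this compact set. Then \eqref{eq:descent} holds with $\Delta_k=\Lambda^{k+1}-\Lambda^k$. Since $-\nabla\widetilde F(\Lambda^k)-\Delta_k/\gamma\in\mathcal N(\Lambda^{k+1})$, we get $\sigma\|\nabla J(K^{k+1})\|\le2\|\Delta_k\|/\gamma$. Gradient dominance and \eqref{eq:descent} now give $e_{k+1}\le(1+\gamma\mu\sigma^2/4)^{-1}e_k$. \hfill$\square$

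\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

The first claim follows from $\mathbb B(\Theta)\supseteq\mathbb B(\varepsilon^2I)$. By \eqref{eq:growth}, the worst-case cost and the worst-case CVaR are finite and convex in $K$. In particular, $\mathcal F(\Theta)$ is closed and convex.

The image of $\mathbb B(\Theta)$ under $\Phi(K)$ depends on $\Theta$ only through $\Phi(K)\Theta\Phi(K)^\top$, and it grows with that matrix (compare \cite{Aolaritei}). Indeed, $M_1M_1^\top\preceq M_2M_2^\top$ implies $M_1=M_2O$ for a contraction $O$.

The triple $(\omega,\upsilon,\eta)$ is an invertible linear function of $\xi$. Let $X(K)a$ be the vector $\xi$ with $(\omega,\upsilon,\eta)=(0,-Ka,a)$. Then
\[
\Phi(K')X(K)a=\big(0,(K'-K)a\big).
\]
Consider $\Theta=\bar\Theta+tX(K)X(K)^\top$, where $\bar\Theta\in\mathcal A_\infty$, $t\ge0$ and $K\in\mathcal F(\bar\Theta)$. Passing from $\bar\Theta$ to $\Theta$ leaves the cost and the constraint value of $K$ unchanged. It does not decrease those of any other controller.

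For $\|a\|=1$, both translates of $\widehat{\mathbb P}_N$ by $\pm\sqrt t\,X(K)a$ lie in $\mathbb B(\Theta)$. Averaging their costs and using \eqref{eq:growth} gives
\[
\mathcal V(K',\Theta)\ge\alpha_0\sqrt t\,\|K'-K\|_2-\alpha_1 .
\]
For $t>0$, inner solutions therefore exist, and each solution $K'$ satisfies
\begin{equation}\label{eq:track}
\|K'-K\|_2\le\frac{\mathcal V(K,\bar\Theta)+\alpha_1}{\alpha_0\sqrt t}.
\end{equation}

The path has three stages. First, keep $(K,\bar\Theta)=(K^0,\Theta^0)$ and raise $t$ from $0$ to $t_1$. The unique solution remains $K^0$. Second, move $\bar\Theta$ linearly to $\varepsilon^2I$, which keeps $K^0$ feasible. Third, move $K$ along $[K^0,K^1]\subset\mathcal F(\varepsilon^2I)$. Throughout, $\mathcal V(K,\bar\Theta)\le\max\{\mathcal V(K^0,\Theta^0),\mathcal V(K^1,\varepsilon^2I)\}$. For large $t_1$, the claim follows from \eqref{eq:track}. \hfill$\square$

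\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We make the applied input an order statistic of regression residuals. Minimizing such a statistic is a known source of hardness \cite{Bernholt}. The reduction is from one-in-three satisfiability without negations, which is NP-complete \cite[Problem~LO4]{GJ}.

Given an instance with $n$ variables, list the equations $\theta_j=0$ and $\theta_j=1$ for each variable, and $\theta_j+\theta_k+\theta_l=1$ for each clause. Write these $q>2n$ equations as $a_i^\top\theta=b_i$. Let $\rho_i(\theta)=a_i^\top\theta-b_i$, and let $m(\theta)$ be the $(n+1)$-th largest of the numbers $|\rho_i(\theta)|$. The function $m$ is $\sqrt3$-Lipschitz.

Take $A=0$, $\varepsilon=1$ and $B=\mathbf e$, the first unit vector of $\mathbb R^n$. Use the $2q$ samples $(w_0,w_1)=\pm(a_i,-b_i\mathbf e)$. The policy is $u_0=v_0$ and $u_1=v_1+\theta^\top w_0$. With $\beta=q/(n+\tfrac12)>1$, let the inner cost be
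\[
u_0+\beta\big[\,|\mathbf e^\top x_2|-u_0\big]_+ ,
\]
which is a maximum of three affine functions. For a convex Lipschitz loss on the whole space, the order-one worst case is the empirical mean plus the radius times the Lipschitz constant \cite[Theorem~6.3]{MEK}. The inner objective is therefore
\[
f(v_0,v_1,\theta)+\beta\,\sigma_{\max}(\Lambda)\,\|\Lambda^{-1}(\theta,\mathbf e)\|,\qquad
f=v_0+\frac1{2n+1}\sum_{i,\pm}\big[\,|v_1\pm\rho_i(\theta)|-v_0\big]_+ .
\]
It does not depend on $x_0$.

The function $f$ is convex and even in $v_1$, so setting $v_1=0$ never increases it. The function $f(\cdot,0,\theta)$ has negative slopes to the left of $m(\theta)$ and positive slopes to the right. It follows that $f\ge0$, that inner solutions exist, and that every inner solution has $v_0=m(\theta)$.

Suppose that some metric gives $v_0<1/4$. Then at most $n$ residuals have modulus at least $1/4$. Each pair $\theta_j=0$, $\theta_j=1$ contributes at least one of them. So each $\theta_j$ is within less than $1/4$ of $0$ or $1$, and each clause residual has modulus below $1/4$. After rounding, each clause sum is an integer at distance less than $1$ from $1$. The instance is therefore satisfiable.

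Conversely, let $\theta^*\in\{0,1\}^n$ be a solution. Then $m(\theta^*)=0$ and $f(0,0,\theta^*)<1$. Put $z^*=(\theta^*,\mathbf e)$, so that $1\le\|z^*\|^2\le n+1$. Let $\Pi$ be the orthogonal projector onto the span of $z^*$. Take $\kappa_0=56(n+1)$ and $\Lambda=\Pi+\kappa_0^{-1}(I-\Pi)$.

For any inner solution, write $(\theta,\mathbf e)=\alpha z^*+z^\perp$ with $z^\perp\perp z^*$. Comparison with $(0,0,\theta^*)$ gives
\[
\beta\kappa_0\|z^\perp\|\le1+\beta\|z^*\|\le2\beta\|z^*\| .
\]
The second block of the decomposition gives $|1-\alpha|\le\|z^\perp\|$. Hence
\[
\|\theta-\theta^*\|\le(1+\|z^*\|)\|z^\perp\|\le\frac{4(n+1)}{\kappa_0}=\frac1{14},
\]
and $0\le v_0=m(\theta)\le\sqrt3/14<1/8$. The instance has polynomial size, which completes the reduction. \hfill$\square$

\end{document}
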